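\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\sign}{sign}

\title{A mean value proof of global convergence\\ in quorum-sensing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cells that sense a common medium can synchronize without being linked to
one another. Russo and Slotine proved that identical nodes converge
exponentially to each other, along any solution that exists for all
positive times, if the node dynamics is contracting for every signal of
the medium. We give a self-contained proof of this theorem in a few
lines, for an arbitrary norm and with the same rate. It examines one
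Jacobian matrix at one instant, by means of the scalar mean value theorem
and a functional supporting the norm. No integral, Dini derivative,
comparison lemma or variational equation is needed. Their results on
synchronization within groups, over one or several media, follow at once.
An example shows that identical groups with separate media need not
synchronize with each other under their hypotheses. For linear coupling
of the media, the same argument shows that input-equivalent groups do
synchronize under uniform contraction bounds and a small-gain condition.
\end{abstract}

\section{Introduction}

A bacterial population can act in unison although no cell addresses any
other. Each cell secretes a chemical into its surroundings and responds to
the concentration that it finds there \citep{MB}. This mechanism, called
\emph{quorum sensing}, has also been proposed for coupling synthetic
genetic clocks \citep{GES}. Its models have one differential equation for
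each cell and a further one for the medium.

The main theorem of \citet[Theorem 4]{RS} states that identical nodes of
such a model converge exponentially to each other if their dynamics is
contracting for every signal of the medium. Their proof uses partial
contraction \citep{WS} to regard the nodes as solutions of one virtual
system, and then quotes the basic theorem of contraction theory
\citep{LS}. The analytic work lies in the quoted theorem, which turns a
bound on the Jacobian into a bound on the distance between solutions.

We know of three ways of doing this work for the norms that are required,
which include the nonsmooth $1$-norm and $\infty$-norm. The first
transports a path along the flow and estimates its length from the
variational equation \citep{LS,RDS10}. The second develops a calculus of
semi-inner products or weak pairings and ends with a nonsmooth Gronwall
inequality \citep{AS13,DJB}. The third and shortest averages the Jacobian
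over a segment and applies the inequality of \citet{Coppel}; see
\citet{DH} and \citet{AS14}.

In this paper we prove the theorem of Russo and Slotine directly, from two
facts of one-variable calculus: the sign of a derivative at a maximum, and
the mean value theorem. Section~\ref{sec:tools} fixes the definitions and
proves a one-line inequality. Section~\ref{sec:basic} contains the proof
and compares it with the third one above. Sections~\ref{sec:groups}
and~\ref{sec:media} deduce synchronization within groups of nodes, over one
medium and over several. Section~\ref{sec:media} also gives a small-gain
condition for synchronization between groups whose media are coupled
linearly, and Section~\ref{sec:example} shows that it cannot be omitted.
All references to \citet{RS} are to the arXiv version of March 2010.

The contraction estimate itself is classical, with roots in \citet{Lewis}.
The ingredients of our proof are classical as well. Lemma~\ref{lem:support}
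is the easy half of a formula of \citet{Lumer}. Touching the norm of a
curve from below by a linear functional is the device of \citet{Kato}, who
uses it at almost every time and then integrates. The scalar mean value
theorem appears in Demidovich's treatment of Euclidean norms
\citep[see][]{PPWN}. Subtracting a secant is the textbook proof of the mean
value theorem, and arguing at an extremal time is standard for differential
inequalities \citep{Walter}. Our contribution is to combine these ideas so
that a single instant suffices, an arrangement that we have not found
elsewhere.

\section{Tools from contraction theory}\label{sec:tools}

\subsection{Matrix measures}

Let $\abs{\cdot}$ be a norm on $\R^n$ and $\norm{\cdot}$ its operator norm.
The \emph{matrix measure} of $A$ is
$$
\mu(A)=\lim_{h\to 0^+}\frac{\norm{I+hA}-1}{h}.
$$
We call a function $F(x,t)$, differentiable in $x$, \emph{contracting} if
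for some norm and some rate $\lambda>0$
$$
\mu\left(\frac{\partial F}{\partial x}(x,t)\right)\le-\lambda
\qquad\text{for all } x\in\R^n,\ t\ge 0 .
$$
\citet{RS} impose this bound on
$\mu_p(\Theta\,\frac{\partial F}{\partial x}\,\Theta^{-1})$, where $\Theta$
is a constant invertible matrix and $\mu_p$ is the measure of the $p$-norm,
$p\in\{1,2,\infty\}$. This is the special case $\abs{x}=\abs{\Theta x}_p$.

\subsection{Supporting functionals}

A linear functional $\ell$ \emph{supports} the norm at $w$ if
$$
\ell w=\abs{w}\qquad\text{and}\qquad \ell y\le\abs{y}\quad\text{for all } y\in\R^n .
$$
For $w=0$ we take $\ell=0$. For $w\neq0$ and the three standard norms,
Table~\ref{tab:support} gives $\ell$ explicitly. For the norm
$\abs{\Theta x}_p$, take the functional of the table at $\Theta w$ and
compose it with $\Theta$. For any other norm, $\ell$ exists because the unit
ball has a supporting hyperplane at $w/\abs{w}$.

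\begin{table}[ht]
\caption{Functionals supporting the standard norms at $w\ne0$}
\label{tab:support}
\centering
\begin{tabular}{|c|c|}
\hline
norm & $\ell y$\\
\hline
$\abs{\cdot}_1$ & $\sum_m \sign(w_m)\,y_m$\\
\hline
$\abs{\cdot}_2$ & $w^Ty/\abs{w}_2$\\
\hline
$\abs{\cdot}_\infty$ & $\sign(w_m)\,y_m$, for one $m$ with $\abs{w_m}=\abs{w}_\infty$\\
\hline
\end{tabular}
\end{table}

\begin{Lemma}\label{lem:support}
If $\ell$ supports the norm at $w$, then $\ell Aw\le\mu(A)\abs{w}$ for every
matrix $A$.
\end{Lemma}
\begin{proof}
We have $h\,\ell Aw=\ell(I+hA)w-\abs{w}\le(\norm{I+hA}-1)\abs{w}$. Divide by
$h>0$ and let $h\to0^+$.
\end{proof}

\section{Main results}\label{sec:main}

Throughout, the node dynamics are differentiable in the node state. A
solution is a differentiable function that satisfies its equation at every
time, with one-sided derivatives at the ends of its interval. Both
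conventions hold for the smooth models of \citet{RS}.

\subsection{Identical nodes in one medium}\label{sec:basic}

The basic model has nodes $x_i\in\R^n$ and a medium $z\in\R^d$:
\begin{equation}\label{eq:basic}
\begin{aligned}
\dot x_i&=f(x_i,z,t),\qquad i=1,\dots,N,\\
\dot z&=g\left(z,\Psi(x_1,\dots,x_N),t\right).
\end{aligned}
\end{equation}
The last sentence of the following statement is Theorem~4 of \citet{RS}.

\begin{Theorem}\label{thm:main}
Consider a solution of \eqref{eq:basic} on $[0,T]$, $T>0$, and assume that
$$
\mu\left(\frac{\partial f}{\partial x}(x,z(t),t)\right)\le-\lambda
\qquad\text{for all } x\in\R^n,\ t\in[0,T].
$$
Then, for all $i$ and $j$,
\begin{equation}\label{eq:estimate}
\abs{x_i(T)-x_j(T)}\le e^{-\lambda T}\abs{x_i(0)-x_j(0)} .
\end{equation}
In particular, if $f(x,v(t),t)$ is contracting for every input $v$, then the
nodes converge exponentially to each other along every solution defined for
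all $t\ge0$.
\end{Theorem}

\begin{proof}
Put $u(t)=e^{\lambda t}\left(x_i(t)-x_j(t)\right)$ and
$k=(\abs{u(T)}-\abs{u(0)})/T$. We must show that $k\le0$.

The continuous function $\abs{u(t)}-kt$ has the same value at $0$ and at $T$,
so it attains its maximum over $[0,T]$ at some $\tau>0$. Let $\ell$ support
the norm at $u(\tau)$. The differentiable function $\ell u(t)-kt$ is at most
$\abs{u(t)}-kt$, with equality at $\tau$. It is therefore also maximal at
$\tau$, and since $\tau>0$ its derivative there is nonnegative:
$k\le\ell\dot u(\tau)$.

Apply the mean value theorem to the scalar function
$\ell f(\cdot,z(\tau),\tau)$ on the segment from $x_j(\tau)$ to $x_i(\tau)$.
It gives $\ell(\dot x_i-\dot x_j)=\ell J(x_i-x_j)$ at time $\tau$, where
$J=\frac{\partial f}{\partial x}(\xi,z(\tau),\tau)$ for some $\xi$ on the
segment. By Lemma~\ref{lem:support},
$$
k\ \le\ \ell\dot u(\tau)\ =\ \lambda\abs{u(\tau)}+\ell Ju(\tau)
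\ \le\ \left(\lambda+\mu(J)\right)\abs{u(\tau)}\ \le\ 0 .
$$
This is \eqref{eq:estimate}. For the last sentence, take $v=z$.
\end{proof}

\subsection*{Remarks}

\begin{itemize}
\item The shortest earlier proof that we know has four steps. It writes the
error $w=x_i-x_j$ as a solution of $\dot w=A(t)w$, with
$A=\int_0^1\frac{\partial f}{\partial x}(x_j+sw,z,t)\,ds$. It extends the
subadditivity of $\mu$ to integrals, to get $\mu(A)\le-\lambda$. It
establishes the Dini inequality $D^+\abs{w}\le\mu(A)\abs{w}$. Finally, it
integrates this inequality by a comparison lemma for nondifferentiable
functions. The last two steps are usually quoted, as Coppel's inequality.

The proof above quotes no result on differential equations or inequalities.
Choosing $\ell$ first makes the problem scalar, so $J$ is an actual Jacobian
and the hypothesis applies to it as it stands. Choosing $\tau$ removes the
need to integrate, and the norm is never differentiated. There is no case
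distinction and no loss in the rate to be recovered by a limit. For the
Euclidean norm alone, Demidovich's differentiation of $\abs{w}_2^2$ is already
short. The gain is in the nonsmooth norms, which the full theorem includes.

\item The proof uses only that $x_i$ and $x_j$ solve the same equation
$\dot x=f(x,z(t),t)$. The origin of the signal $z$ is irrelevant, and no
continuity of $\frac{\partial f}{\partial x}$ is needed.

\item The norm and the rate may depend on the input $v$. If they do not, then
\eqref{eq:estimate} holds with the same norm and rate for all solutions.

\item Existence of the solution for all $t\ge0$ is implicit in \citet{RS}. It
cannot follow from a hypothesis on $f$, as the medium $\dot z=z^2$ shows.
\end{itemize}

\subsection{Several groups in one medium}\label{sec:groups}

Now divide the nodes into groups $\mathcal G_1,\dots,\mathcal G_s$, each with
its own dynamics and state dimension:
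\begin{equation}\label{eq:groups}
\begin{aligned}
\dot x_i&=f_p(x_i,z,t),\qquad i\in\mathcal G_p,\\
\dot z&=g\left(z,\Psi(x_1,\dots,x_N),t\right).
\end{aligned}
\end{equation}
\emph{Concurrent synchronization} means that any two nodes of the same group
converge to each other. The next result is Theorem~5 of \citet{RS}.

\begin{Theorem}\label{thm:groups}
If each $f_p(x,v(t),t)$ is contracting for every input $v$, then every solution
of \eqref{eq:groups} defined for all $t\ge0$ synchronizes concurrently, at an
exponential rate.
\end{Theorem}
\begin{proof}
Two nodes of $\mathcal G_p$ solve the same equation $\dot x=f_p(x,z(t),t)$, so
the proof of Theorem~\ref{thm:main} applies to them.
\end{proof}

\subsection{Groups with separate media}\label{sec:media}

Finally, give each group a medium $z_p\in\R^d$, linked to the media with
indices in a set $N_p$. Writing $X_p$ for the list of the states in
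$\mathcal G_p$, the model is
\begin{equation}\label{eq:media}
\begin{aligned}
\dot x_i&=f_p(x_i,z_p,t),\qquad i\in\mathcal G_p,\\
\dot z_p&=g_p\left(z_p,\Psi(X_p),t\right)
+\sum_{r\in N_p}\left[\phi_p(z_r)-\phi_p(z_p)\right].
\end{aligned}
\end{equation}

\begin{Theorem}\label{thm:media}
If each $f_p(x,v(t),t)$ is contracting for every input $v$, then along every
solution of \eqref{eq:media} defined for all $t\ge0$, the nodes within each
group $\mathcal G_p$ converge exponentially to each other.
\end{Theorem}
\begin{proof}
The proof of Theorem~\ref{thm:main} applies to the equation
$\dot x=f_p(x,z_p(t),t)$.
\end{proof}

Theorem~6 of \citet{RS} asserts concurrent synchronization of
\eqref{eq:media} under further hypotheses: input equivalence, contraction of
the $g_p$, bounds on $\partial f_p/\partial z_p$, and bounded nonnegative
diagonal Jacobians of the $\phi_p$. For synchronization within the groups
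$\mathcal G_p$, Theorem~\ref{thm:media} shows that none of these is needed.
Their proof also suggests a stronger reading, in which identical groups with
different media synchronize with each other. That statement is false, as
Section~\ref{sec:example} shows.

It becomes true under the additional assumptions of the next theorem. Call an
equivalence relation $\sim$ on the groups an \emph{input equivalence} if,
whenever $p\sim q$, the two groups have the same number of nodes, $f_p=f_q$,
$g_p=g_q$, and there is a bijection $\sigma:N_p\to N_q$ with $\sigma(r)\sim r$
for all $r\in N_p$. Fix one norm on $\R^d$, and a norm on the node space of each
equivalence class.

\begin{Theorem}\label{thm:gain}
Let $\sim$ be an input equivalence for \eqref{eq:media}, let each $g_p$ be
differentiable in $z$, and let $\phi_p(z)=Kz$ for a scalar $K\ge0$. Assume that
there are constants $\lambda,\nu,a,b>0$ such that, for all $p$ and all values
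of the arguments:
\begin{enumerate}
\item $\mu(\partial f_p/\partial x)\le-\lambda$ and
$\mu(\partial g_p/\partial z)\le-\nu$;
\item $\abs{f_p(x,z,t)-f_p(x,z',t)}\le a\abs{z-z'}$;
\item $\abs{g_p(z,\Psi(X),t)-g_p(z,\Psi(X'),t)}\le b\max_m\abs{x_m-x_m'}$, where
$X=(x_m)$ and $X'=(x_m')$.
\end{enumerate}
If $ab<\lambda\nu$, then along every solution defined for all $t\ge0$, the
differences $z_p-z_q$ and $x_i-x_j$ tend to zero exponentially whenever
$p\sim q$, $i\in\mathcal G_p$ and $j\in\mathcal G_q$.
\end{Theorem}

Small-gain conditions of this kind are familiar in contraction theory
\citep{RDS13,DJB}. We include this one because it follows from the same
argument as Theorem~\ref{thm:main}, run on the largest of the errors. The
details are in the Appendix.

\section{An example}\label{sec:example}

Take two groups of equal size, with scalar nodes and scalar media linked to each
other. Let $K>0$, let $\bar x_p$ be the mean of the states in $\mathcal G_p$,
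and consider, for $\{p,q\}=\{1,2\}$,
$$
\begin{aligned}
\dot x_i&=-x_i+z_p,\qquad i\in\mathcal G_p,\\
\dot z_p&=-z_p+(1+2K)\,\bar x_p+K(z_q-z_p).
\end{aligned}
$$
This is \eqref{eq:media} with $f_p(x,z)=-x+z$, $g_p(z,v)=-z+v$,
$\Psi(X_p)=(1+2K)\bar x_p$ and $\phi_p(z)=Kz$. The groups are identical and
input equivalent, $f_p$ and $g_p$ are contracting for every input, and
$\partial f_p/\partial z=1$. Thus all hypotheses of Theorem~6 of \citet{RS} hold.
However, the state
$$
x_i=z_1=1\quad(i\in\mathcal G_1),\qquad x_i=z_2=-1\quad(i\in\mathcal G_2)
$$
is an equilibrium, so the two groups do not synchronize with each other. The
virtual system of \citet{RS} does not exclude this, because its two media are
driven by the different inputs $\Psi(X_1)$ and $\Psi(X_2)$.

Here $\lambda=\nu=a=1$ and $b=1+2K$. Since $K$ can be arbitrarily small, the
condition $ab<\lambda\nu$ of Theorem~\ref{thm:gain} cannot be relaxed to
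$ab<C\lambda\nu$ for any $C>1$ independent of $K$.

\section{Concluding remarks}

To compare two contracting nodes over a whole time interval, it is enough to
look at one instant and one direction. The instant is the one at which the
weighted error rises highest above its secant, and the direction is given by a
functional supporting the norm there. This proves the convergence theorem of
Russo and Slotine in every norm, together with its extensions to synchronization
within groups. Synchronization between groups with separate media depends, in
addition, on the feedback from the nodes to their medium.

\appendix

\section{Proof of Theorem \ref{thm:gain}}

Choose $\theta$ with $a/\lambda<\theta<\nu/b$, and put
$c=\min\{\lambda-a/\theta,\ \nu-b\theta\}>0$. Consider the finite family of
curves
$$
e^{ct}(x_i-x_j)\quad\text{and}\quad\theta e^{ct}(z_p-z_q),
\qquad p\sim q,\ i\in\mathcal G_p,\ j\in\mathcal G_q,
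$$
and let $U(t)$ be the largest of their norms. Fix $T>0$ and put
$k=(U(T)-U(0))/T$. It suffices to show that $k\le0$.

As before, $U(t)-kt$ attains its maximum over $[0,T]$ at some $\tau>0$. Choose a
curve $u$ of the family with $\abs{u(\tau)}=U(\tau)$, and let $\ell$ support the
norm at $u(\tau)$. Then $\ell u(t)-kt$ is also maximal at $\tau$, so
$k\le\ell\dot u(\tau)$. From now on, everything is evaluated at $\tau$.

Suppose that $u=e^{ct}(x_i-x_j)$. Split $\dot x_i-\dot x_j$ as
$$
\left[f_p(x_i,z_p,\tau)-f_p(x_j,z_p,\tau)\right]
+\left[f_p(x_j,z_p,\tau)-f_p(x_j,z_q,\tau)\right].
$$
Estimate $\ell$ of the first bracket by the mean value theorem and
Lemma~\ref{lem:support}, and $\ell$ of the second by hypothesis~2. This gives
$$
\ell\dot u\le(c-\lambda)U+ae^{c\tau}\abs{z_p-z_q}\le(c-\lambda+a/\theta)U\le0 .
$$

Suppose instead that $u=\theta e^{ct}(z_p-z_q)$. Split the difference of the
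$g$ terms in the same way, through $g_p(z_q,\Psi(X_p),\tau)$, and use
hypotheses~1 and~3. Pair the coupling terms by means of $\sigma$. This gives
$$
\ell\dot u\le(c-\nu+b\theta)U+K\sum_{r\in N_p}\left(\ell u_r-U\right),
\qquad u_r=\theta e^{c\tau}(z_r-z_{\sigma(r)}).
$$
Each $u_r$ is the value at $\tau$ of a curve of the family, so
$\ell u_r\le\abs{u_r}\le U$. Hence $\ell\dot u\le0$ in this case too, and
$k\le0$.\qed

\end{document}
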